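\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\theoremstyle{definition}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
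\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Equal Time for Computation, Uplink and Backhaul:\\ Instance-Optimal Scheduling of\\ Cooperative Federated Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Cooperative federated edge learning divides its time among local gradient steps, uploads to edge servers, and gossip between those servers. The division is usually tuned for each task. We ask how much such tuning can gain, and show that for smooth convex losses that can be interpolated, it gains only a constant factor. CE-FedAvg with equal time spent on the three activities halves its error as fast as the best schedule for the given instance, up to a universal factor and a constant number of rounds. The competing schedule may be irregular, adaptive, and designed with full knowledge of the data. The proof gives a formula for the convergence time on every instance. For least squares, with or without interpolation, the relaxation time of the exactly balanced design is within a factor $3.9$ of the best choice of periods, and no choice based on the hardware alone can guarantee a factor below $3$. We also show that more cooperation can slow training down. For least squares and regular periods, the worst slowdown is exactly $\max_{y>0}(1-e^{-y})(1+1/y)=1.298\ldots$, whereas extra aggregations at irregular times can cause an unbounded slowdown.
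\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Federated learning (FL) over a mobile network uses three resources: the processors of the devices, the wireless uplinks, and the backhaul. In the cooperative federated edge learning (CFEL) framework of Zhang, Gao, Guo and Gong \cite{cfel}, the CE-FedAvg algorithm has one parameter for each. Devices take $\tau$ local steps between uploads, edge servers collect $q$ uploads in a global round, and the round ends with $\pi$ gossip steps. The runtime in \cite{cfel} is accordingly a sum of three terms.

How large should each term be? The experiments in \cite{cfel} show a trade-off: a smaller $\tau$ saves rounds but can cost time. It is natural to expect the answer to depend on the data, since any of the three resources can be the bottleneck. The usual approach is to minimize a convergence bound, which gives periods that depend on divergence constants and on a spectral gap. The same bounds suggest that more frequent aggregation and larger clusters always save rounds \cite{cfel,wang22}. However, comparing two upper bounds does not tell us which design is faster on a given task.

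This paper compares designs on one fixed instance. We ask whether a single choice of $(\tau,q,\pi)$, made without looking at the data or the topology, can compete with the best schedule on every instance. A tempting argument says that it can: in three times the runtime, a balanced design performs at least as much of each activity as its competitor. This argument needs extra work to be harmless, and that is false. We give a two-dimensional least-squares problem on which inserting aggregations brings a rapidly converging method almost to a halt. The conclusion nevertheless holds, for a different reason. One energy function limits the speed of all schedules, and regular schedules attain that limit.

Our contributions are as follows.
\begin{itemize}
\item We determine the number of rounds that CE-FedAvg needs to halve its error, up to universal constants, on every smooth convex interpolating instance (Theorem~\ref{th:law}). The result allows stochastic gradients and any learning rate up to $1/L$. It assumes neither bounded divergence nor strong convexity.
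\item We prove that on each such instance the balanced design is optimal among all schedules of local steps, aggregations and gossip, up to a universal factor and a constant number of rounds (Theorem~\ref{th:opt}).
\item For least squares, we prove that making a design more cooperative shrinks its spectral gap by at most a factor $\kappa=1.298\ldots$, and that this constant is sharp (Theorem~\ref{th:ls}). The exactly balanced design is therefore within $3\kappa<3.9$ of the best design (Corollary~\ref{cor:ls}).
\item We show that extra aggregations can do unbounded harm when they are irregularly timed (Theorem~\ref{th:zeno}), and can cause divergence when the local losses are non-convex.
\end{itemize}

\section{Related Works}

\begin{table}[h]
\centering
\caption{Analyses that guide the choice of communication periods.}
\label{tab:cmp}
\begin{tabular}{lccl}
\toprule
Work & two tiers & runtime model & basis for comparing designs\\
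\midrule
H-SGD \cite{wang22} & yes & no & upper bounds\\
CE-FedAvg \cite{cfel} & yes & yes & upper bounds\\
AdaComm \cite{adacomm} & no & yes & upper bounds\\
FedExProx \cite{anyszka} & no & yes & instance-dependent upper bounds\\
Local SGD \cite{qin} & no & no & worst case over a class\\
Local SGD \cite{fradin} & no & yes & worst case over a class\\
This paper & yes & yes & matching bounds on each instance\\
\bottomrule
\end{tabular}
\end{table}

Wang and Joshi \cite{adacomm} adapt the communication period by minimizing an error--runtime bound. Fradin et al.\ \cite{fradin} study the worst-case time complexity of local methods. In the interpolation regime \cite{ma}, Koloskova et al.\ \cite{koloskova} prove linear convergence for strongly convex problems, with a learning rate that shrinks with the mixing time. Qin et al.\ \cite{qin} allow a learning rate independent of the number of local steps, and give examples on which their rates are tight. Closest to our question is the work of Anyszka et al.\ \cite{anyszka}. For an extrapolated proximal method with one server, they bound the rate through averaged Moreau envelopes. For quadratics they then locate, in a data-dependent interval, the amount of local work that minimizes the resulting time bound. To our knowledge, no earlier work proves a lower bound on each convex instance against all schedules, or shows that one design matches it. Table~\ref{tab:cmp} summarizes the comparison.

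Several of our tools have precedents. Penalized consensus objectives describe decentralized gradient descent \cite{yuan} and randomized local methods \cite{hanzely}. Qin et al.\ \cite{qin} count the variance removed by averaging as progress, as we do. Using an earlier iterate as a comparison point is standard in last-iterate analysis \cite{shamir}. Matrix functions of the Hessians describe FedAvg on quadratics in \cite{charles}, and our extremal example for $\kappa$ was guided by the interpolation theory of Hilbert spaces \cite{ameur}. Peres and Winkler \cite{peres} asked whether extra updates can delay the mixing of a Markov chain. Our irregular example uses the classical fact that a chain of nearby projections rotates a vector with little loss; see, e.g., \cite{kopecka}.

\section{System Model and Problem Formulation}

There are $n$ devices, partitioned into clusters $\cS_1,\dots,\cS_m$ of sizes $n_i$. Device $k$ lies in cluster $i_k$. The objective is
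\[
F(\bx)=\frac1n\sum_{k=1}^nF_k(\bx),\qquad F_k(\bx)=\E_\theta\,\ell_k(\bx;\theta),
\]
where $\theta$ is a mini-batch of device $k$. The state of the system is the matrix $\bX=[\bx^{(1)},\dots,\bx^{(n)}]\in\mathbb{R}^{d\times n}$ of device models. Initially all devices of cluster $i$ hold an edge model $\mathbf{y}^{(i)}$, which may depend on $i$. Three operations change the state.
\begin{itemize}
\item A \emph{local step} of device $k$ subtracts $\eta\nabla\ell_k(\bx^{(k)};\theta)$ from $\bx^{(k)}$, for a fresh independent mini-batch $\theta$ and a learning rate $\eta\in[0,1/L]$. Here $L$ is the smoothness constant. It takes time $a_k>0$.
\item An \emph{aggregation} of cluster $i$ replaces its device models by their mean. It takes time $b$.
\item A \emph{gossip step} replaces every $\mathbf{y}^{(i)}$ by $\sum_j\bH_{j,i}\mathbf{y}^{(j)}$, where $\bH$ is the mixing matrix of the backhaul. It takes time $c>0$. It is allowed only when no local step is awaiting aggregation.
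\end{itemize}
We assume $a_k\le b$, that is, an upload is no faster than one gradient step.

A \emph{schedule} is any rule that produces a sequence of these operations. Each operation and its learning rate may depend on the losses, the initial state, the entire past and private randomness. They must be chosen before the mini-batch for that operation is drawn.

Different devices and clusters may work in parallel, while a gossip step occupies the whole system. Call a maximal run of consecutive gossip steps a \emph{burst}. Two bursts are separated by at least one aggregation. Suppose that by time $t$ there have been $N_k$ steps of device $k$, $Q_i$ aggregations of cluster $i$, and $G$ gossip steps in $\nu$ bursts. Then
\begin{equation}\label{eq:budget}
N_ka_k\le t,\qquad Q_ib\le t,\qquad (\nu-1)b+Gc\le t .
\end{equation}
Our lower bound uses nothing else about timing.

For $d\times n$ matrices we use the normalized norms $\|\bX\|^2=\|\bX\|_{\mathrm F}^2/n$ and $\|\bX\|_{\mathbf M}^2=\operatorname{tr}(\bX\mathbf M\bX^\top)/n$. With $\mathcal X^*$ the set of minimizers of $F$, the error of a state is
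\[
\dist(\bX)=\min_{\bx^*\in\mathcal X^*}\|\bX-\bx^*\one^\top\| .
\]
The \emph{halving time} $\cT(R)$ of a schedule is the supremum, over initial states with error at most $R$, of the expected time until the error is at most $R/2$. Let $\cT^*(R)$ be its infimum over all schedules. The losses, the clusters and the backhaul are held fixed in this definition. Our goal is to match $\cT^*$ knowing only $a_k$, $b$, $c$ and $L$.

Finally, define the $n\times n$ matrix $\bK$ by $\bK_{k,k'}=\bH_{i_k,i_{k'}}/n_{i_k}$, and let $\bV$ be the same matrix for $\bH=\bI$. Aggregating every cluster is the orthogonal projection $\bX\mapsto\bX\bV$, and a gossip step is $\bX\mapsto\bX\bK$. We write $\bJ=\one\one^\top/n$ for exact global averaging.

\section{Schedule Design for CFEL}

\subsection{Algorithm Description}

We use CE-FedAvg \cite{cfel}, and let the number of local steps depend on the device. In an \emph{edge round}, device $k$ takes $\tau_k$ local steps with learning rate $\eta$, and then every cluster aggregates. A \emph{global round} consists of $q$ edge rounds followed by $\pi$ gossip steps, which multiply the state by $\bZ=\bK^\pi$. A \emph{design} $\cA$ specifies the clusters, the mixing matrix, $\eta\in(0,1/L]$, and positive integers $\tau_k,q,\pi$. We define $N_\cA(R)$ like the halving time, but count complete global rounds.

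\subsection{Runtime Analysis and the Balanced Design}

One global round takes time
\begin{equation}\label{eq:time}
t_\cA=q\max_k\tau_ka_k+qb+\pi c .
\end{equation}
For $\tau_k=\tau$ this is the runtime model of \cite{cfel}. On a given network, the \emph{balanced design} is
\begin{equation}\label{eq:bal}
\eta=\frac1L,\qquad \tau_k=\Big\lceil\frac b{a_k}\Big\rceil,\qquad q=\Big\lceil\frac cb\Big\rceil,\qquad \pi=\Big\lceil\frac bc\Big\rceil .
\end{equation}
With $\Delta=\max\{b,c\}$, it satisfies
\begin{equation}\label{eq:share}
q\tau_ka_k\ge\Delta,\qquad qb\ge\Delta,\qquad \pi c\ge\Delta .
\end{equation}
Write its round time as $\beta\Delta$. If all $b/a_k$ and $\max\{b/c,c/b\}$ are integers, the three terms of \eqref{eq:time} are equal and $\beta=3$. We then call the design \emph{exactly balanced}. In general $\beta<7$. Indeed, $\tau_ka_k<2b$, and either $q=1$ and $\pi c<2b$, or $\pi=1$ and $qb<2c$.

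\subsection{Prior Design Advice as Special Cases}

We say that $\cA'$ is \emph{more cooperative} than $\cA$ if every cluster of $\cA'$ is a union of clusters of $\cA$, and
\begin{equation}\label{eq:dom}
\eta'\ge\eta,\qquad q'\ge q,\qquad q'\tau_k'\ge q\tau_k\ \text{ for all }k,\qquad \bZ'\preceq\bZ .
\end{equation}
This order includes lowering $\tau$ with $q\tau$ fixed \cite[Remark 1]{cfel}, and merging clusters \cite[Remark 2]{cfel} when $\bZ'=\bJ$. It also includes raising $\pi$ and replacing gossip by exact averaging. In particular, hierarchical averaging ($\bZ=\bJ$) is more cooperative than FedAvg ($\bZ=\bJ$, $q=1$) with the same number of steps per round.

\section{Convergence Analysis}

We first treat convex losses and arbitrary schedules. We then find sharp constants for least squares, and finally examine the limits of these results.

\subsection{Assumptions}

\begin{assumption}[Convex Interpolation]\label{as:loss}
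Every $\ell_k(\cdot;\theta)$ is nonnegative, convex and $L$-smooth. The set $\mathcal X^*=\{\bx:F(\bx)=0\}$ is neither empty nor all of $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Mixing Matrix]\label{as:mix}
The matrix $\bK$ is symmetric, $\bK\one=\one$, and $0\preceq\bK\preceq\bV$.
\end{assumption}

Assumption~\ref{as:loss} covers over-parameterized linear regression and the squared hinge loss on separable data. The gradients of different devices may be arbitrarily far apart. For equal cluster sizes, Assumption~\ref{as:mix} holds if $\bH$ is symmetric, doubly stochastic and positive semidefinite. The last property can be enforced by using $(\bI+\bH)/2$. Assumption~\ref{as:mix} is in force for all designs below.

\subsection{The Energy of a Design}

For $\bU=[\bu^{(1)},\dots,\bu^{(n)}]$, define
\begin{equation}\label{eq:energy}
\En_\cA(\bU)=\frac{2\eta q}{n}\sum_{k}\tau_kF_k(\bu^{(k)})+q\|\bU\|^2_{\bI-\bV}+\|\bU\|^2_{\bV-\bZ},
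\qquad
\lambda_\cA(R)=\inf_{\dist(\bU)=R}\frac{\En_\cA(\bU)}{R^2}.
\end{equation}
The energy has one term for each term of \eqref{eq:time}. It is convex and nonnegative, and it vanishes at $\bx^*\one^\top$ for $\bx^*\in\mathcal X^*$. Moving $\bU$ toward the nearest such point therefore shows that
\begin{equation}\label{eq:growth}
\En_\cA(\bU)\ge\lambda_\cA(R)R^2\qquad\text{whenever }\dist(\bU)\ge R .
\end{equation}

\subsection{Convergence Results}

Assumptions~\ref{as:loss} and \ref{as:mix} hold throughout this subsection. Let $s_i(\bX)=\frac1n\sum_{k\in\cS_i}\|\bx^{(k)}-\bar\bx_i\|^2$, where $\bar\bx_i$ is the mean of cluster $i$. Thus $\sum_is_i(\bX)=\|\bX\|^2_{\bI-\bV}$.

\begin{lemma}[Effect of one operation]\label{lem:one}
Fix $\bU$. When the state changes from $\bX$ to $\bX^+$, put $\Lambda=\|\bX^+-\bU\|^2-\|\bX-\bU\|^2$.
\begin{enumerate}
\item[(a)] For a local step, $\Lambda\le\frac{2\eta}n\ell_k(\bu^{(k)};\theta)$. If $\bu^{(k)}\in\mathcal X^*$, then $\Lambda\le-\frac{2\eta}n\ell_k(\bx^{(k)};\theta)$ almost surely.
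\item[(b)] For an aggregation, $\Lambda=s_i(\bU)-s_i(\bX-\bU)$.
\item[(c)] For $j$ consecutive gossip steps, $\Lambda\le\|\bU\|^2_{\bV-\bK^j}-\|\bX-\bU\|^2_{\bV-\bK^j}$.
\end{enumerate}
In particular, the error is almost surely nonincreasing along every schedule.
\end{lemma}

\begin{IEEEproof}
(a) Write $\ell=\ell_k(\cdot;\theta)$, $\bx=\bx^{(k)}$, $\bu=\bu^{(k)}$ and $\mathbf g=\nabla\ell(\bx)$. Then
\[
n\Lambda=-2\eta\langle\mathbf g,\bx-\bu\rangle+\eta^2\|\mathbf g\|^2 .
\]
Convexity gives $\langle\mathbf g,\bx-\bu\rangle\ge\ell(\bx)-\ell(\bu)$. Smoothness and nonnegativity give $\|\mathbf g\|^2\le2L\ell(\bx)$. Since $\eta L\le1$, the first bound follows. If $\bu\in\mathcal X^*$, then almost surely $\ell(\bu)=0$ and $\nabla\ell(\bu)=0$. Smooth convexity then gives $\langle\mathbf g,\bx-\bu\rangle\ge\ell(\bx)+\|\mathbf g\|^2/(2L)$, and the second bound follows.

(b) Cluster $i$ contributes $\frac{n_i}n\|\bar\bx_i-\bar\bu_i\|^2+s_i(\bX-\bU)$ to the squared distance before the aggregation. It contributes $\frac{n_i}n\|\bar\bx_i-\bar\bu_i\|^2+s_i(\bU)$ afterward.

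(c) Diagonalize $\bK$ and $\bV$ together. Both $\bX$ and $\bX^+$ vanish on the kernel of $\bV$. On its range, for an eigenvalue $w\in[0,1]$ of $\bK^j$, use $(wx-u)^2\le w(x-u)^2+(1-w)u^2$.

For the last claim, take $\bU=\bx^*\one^\top$ nearest to the current state.
\end{IEEEproof}

The next lemma bounds how far any schedule can move away from a given state. Its bound does not depend on the order of the steps, aggregations and bursts.

\begin{lemma}[Bounded displacement]\label{lem:disp}
Fix $\bU$ and a starting state $\bX$. Run a schedule with learning rates at most $\eta$ up to a stopping time with a finite expected number of operations. Let $\bX'$ be the final state and $j_1,\dots,j_\nu$ the lengths of the bursts. Then
\[
\E\|\bX'-\bU\|^2\le\|\bX-\bU\|^2+\E\Big[\frac{2\eta}n\sum_kN_kF_k(\bu^{(k)})+\sum_iQ_is_i(\bU)+\sum_{h=1}^\nu\|\bU\|^2_{\bV-\bK^{j_h}}\Big].
\]
\end{lemma}

\begin{IEEEproof}
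Sum Lemma~\ref{lem:one} along the run and drop the nonpositive terms. Let $\theta_{k,j}$ be the $j$-th mini-batch of device $k$. The event $\{N_k\ge j\}$ is independent of $\theta_{k,j}$. Hence $\E\sum_{j\le N_k}\ell_k(\bu^{(k)};\theta_{k,j})=F_k(\bu^{(k)})\,\E N_k$.
\end{IEEEproof}

Thus no schedule can quickly leave a state of low energy. We now need the converse: if CE-FedAvg makes little progress, it must pass through such a state. The three kinds of progress occur at different moments of a round, so we must find one moment at which all three terms of \eqref{eq:energy} are small. This is where we use the regular periods.

\begin{lemma}[A random snapshot has low energy]\label{lem:snap}
Let one global round of $\cA$ lead from $\bX$ to $\bX'$. There is a random matrix $\bU$ such that $\dist(\bU)\ge\dist(\bX')$ almost surely, and
\[
\E\,\En_\cA(\bU)\le7\big(\dist(\bX)^2-\E\dist(\bX')^2\big).
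\]
\end{lemma}

\begin{IEEEproof}
Let $\bx^{(k)}_{r,s}$ be the model of device $k$ after $s$ steps of edge round $r$. Let $\widetilde\bX_r$ be the state just before the aggregation of that edge round, and let $\bY$ be the state just before gossip. Put
\[
D_1=\frac{2\eta}n\sum_k\sum_{r=0}^{q-1}\sum_{s=0}^{\tau_k-1}\E F_k(\bx^{(k)}_{r,s}),\qquad
D_2=\sum_{r=0}^{q-1}\E\|\widetilde\bX_r\|^2_{\bI-\bV},\qquad
D_3=\E\|\bY\|^2_{\bV-\bZ}.
\]
Lemma~\ref{lem:one}, applied to the point $\bx^*\one^\top$ nearest to $\bX$, gives
\begin{equation}\label{eq:diss}
D_1+D_2+D_3\le\dist(\bX)^2-\E\dist(\bX')^2 .
\end{equation}

Draw $r$ uniformly from $\{0,\dots,q-1\}$ and each $s_k$ uniformly from $\{0,\dots,\tau_k-1\}$, independently of each other and of the run. Set $\bu^{(k)}=\bx^{(k)}_{r,s_k}$. Within an edge round, steps of different devices can be executed in any order. Given the indices, we may therefore regard $\bU$ as an intermediate state of the run, and the mini-batches used after it are independent of it. In particular $\dist(\bU)\ge\dist(\bX')$.

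By construction, the first term of $\En_\cA(\bU)$ has mean $D_1$. The state $\widetilde\bX_r$ is reached from $\bU$ by at most $\tau_k$ steps of each device. Condition on the indices and on $\bU$, and apply Lemma~\ref{lem:disp} with starting state $\bU$. After averaging, this gives $q\,\E\|\widetilde\bX_r-\bU\|^2\le D_1$. Hence
\[
q\,\E\|\bU\|^2_{\bI-\bV}\le2q\,\E\|\widetilde\bX_r\|^2_{\bI-\bV}+2q\,\E\|\widetilde\bX_r-\bU\|^2\le2D_2+2D_1 .
\]
So the first two terms of $\En_\cA(\bU)$ have total mean at most $3D_1+2D_2$.

The state $\bY$ is reached from $\bU$ by at most $q\tau_k$ steps of each device and at most $q$ aggregations of each cluster. A second application of Lemma~\ref{lem:disp} gives $\E\|\bY-\bU\|^2\le3D_1+2D_2$. By Young's inequality,
\[
\E\|\bU\|^2_{\bV-\bZ}\le4\,\E\|\bY\|^2_{\bV-\bZ}+\tfrac43\,\E\|\bY-\bU\|^2\le4D_3+4D_1+\tfrac83D_2 .
\]
Altogether $\E\,\En_\cA(\bU)\le7(D_1+D_2+D_3)$, and \eqref{eq:diss} completes the proof.
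\end{IEEEproof}

Lemmas~\ref{lem:disp} and \ref{lem:snap} determine the speed of every design. We use the convention $1/0=\infty$.

\begin{theorem}[Round complexity on every instance]\label{th:law}
Under Assumptions~\ref{as:loss} and \ref{as:mix}, for every design $\cA$ and every $R>0$,
\[
N_\cA(R)\ge\frac1{8\lambda_\cA(R)},\qquad N_\cA(2R)\le1+\frac{28}{\lambda_\cA(R)} .
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound we may assume $N_\cA(R)<\infty$. Take $\bU$ with $\dist(\bU)=R$ and start from $\bU\bV$. This state has error at most $R$, and $\|\bU\bV-\bU\|^2\le\En_\cA(\bU)$. Every state with error at most $R/2$ is at distance at least $R/2$ from $\bU$. Each global round contributes exactly $\En_\cA(\bU)$ to the bracket in Lemma~\ref{lem:disp}. Therefore
\[
R^2/4\le(1+N_\cA(R))\,\En_\cA(\bU).
\]
Some initial state has error exactly $R$, so $N_\cA(R)\ge1$. Taking the infimum over $\bU$ proves the lower bound.

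For the upper bound, let $\bX_l$ be the state after $l$ rounds, with $\dist(\bX_0)\le2R$. Lemma~\ref{lem:snap} and \eqref{eq:growth} give
\[
\lambda_\cA(R)R^2\,\mathbb P\big(\dist(\bX_{l+1})>R\big)\le7\,\E\big[\dist(\bX_l)^2-\dist(\bX_{l+1})^2\big].
\]
The right-hand sides sum to at most $28R^2$. The expected number of rounds needed to reach error $R$ is at most $1+\sum_{l\ge1}\mathbb P(\dist(\bX_l)>R)$, which proves the claim.
\end{IEEEproof}

\begin{corollary}[Cooperation costs at most a constant]\label{cor:mono}
If $\cA'$ is more cooperative than $\cA$, then $N_{\cA'}(2R)\le225\,N_\cA(R)$ for all $R>0$.
\end{corollary}

\begin{IEEEproof}
The last two terms of \eqref{eq:energy} are the quadratic form of $(q-1)(\bI-\bV)+\bI-\bZ$. Since $\bV'\preceq\bV$, condition \eqref{eq:dom} gives $\En_{\cA'}\ge\En_\cA$. By Theorem~\ref{th:law}, $N_{\cA'}(2R)\le1+28/\lambda_\cA(R)\le1+224N_\cA(R)$.
\end{IEEEproof}

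We can now answer the main question.

\begin{theorem}[Instance optimality of the balanced design]\label{th:opt}
Under Assumptions~\ref{as:loss} and \ref{as:mix}, for every $R>0$, the balanced design \eqref{eq:bal} satisfies
\[
\cT_{\rm bal}(2R)\le\beta\Delta\,N_{\rm bal}(2R)\le113\,\beta\,\big(\cT^*(R)+\Delta\big),\qquad\text{where }\beta<7 .
\]
In particular, $\sup_R\cT_{\rm bal}(R)\le113\beta\,(\sup_R\cT^*(R)+\Delta)$.
\end{theorem}

\begin{IEEEproof}
Let $\tau_k,q,\pi,\bZ,\En$ and $\lambda$ belong to the balanced design, and assume $\cT^*(R)<\infty$. Take $\bU$ with $\dist(\bU)=R$. Start any schedule with finite halving time from $\bU\bV$, and let $t$ be the time at which its error first falls to $R/2$ or below. We compare each term in Lemma~\ref{lem:disp} with the matching term of $\En(\bU)$.

By \eqref{eq:budget} and \eqref{eq:share},
\[
N_k\le\frac t\Delta\,q\tau_k,\qquad 1+Q_i\le\Big(1+\frac t\Delta\Big)q .
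\]
The added $1$ accounts for the initial term $\|\bU\bV-\bU\|^2=\sum_is_i(\bU)$.

For $w\in[0,1]$ we have $1-w^j\le\max\{1,j/\pi\}(1-w^\pi)$. The bursts therefore contribute at most $B\|\bU\|^2_{\bV-\bZ}$, where $B=\sum_h\max\{1,j_h/\pi\}$. If $c\ge b$, then $\pi=1$ and $B=G\le t/\Delta$. If $c<b$, then $\Delta=b$ and
\[
B\le\nu+\frac G\pi\le1+\frac{(\nu-1)b+Gc}{b}\le1+\frac t\Delta .
\]
Lemma~\ref{lem:disp} with $\eta=1/L$ now gives $R^2/4\le(1+\E t/\Delta)\,\En(\bU)$. Taking infima over $\bU$ and over schedules,
\begin{equation}\label{eq:lower}
\frac1{\lambda(R)}\le4\Big(1+\frac{\cT^*(R)}\Delta\Big).
\end{equation}
Substitute this into the upper bound of Theorem~\ref{th:law}.
\end{IEEEproof}

Whichever resource is the bottleneck, the balanced design gives it a fixed share of the time, and no reordering of the operations can do much better. For example, if the backhaul is faster than the uplink, then \eqref{eq:bal} has $q=1$. Several edge rounds per global round then gain at most a constant factor on any instance. For the bandwidths of 10 and 50 Mbps used in \cite{cfel}, the rule gives $q=1$ and $\pi=5$.

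\subsection{Sharp Constants for Least Squares}

The constants above are not optimized. For quadratic losses we can do much better, and we can drop Assumption~\ref{as:loss}. Let $F_k$ be quadratic with Hessian $0\preceq\bA_k\preceq L\bI$. The devices need not share a minimizer. With exact gradients, or in expectation with unbiased ones, a global round is an affine map. Define
\begin{equation}\label{eq:D}
\psi_N(x)=1-(1-x)^N,\qquad \bD_i=\psi_q\Big(\frac1{n_i}\sum_{k\in\cS_i}\psi_{\tau_k}(\eta\bA_k)\Big).
\end{equation}
The $q$ edge rounds of cluster $i$ have linear part $\bI-\bD_i$. Let $\bD$ be block diagonal with $k$-th block $\bD_{i_k}$, and identify $\bZ$ with $\bZ\otimes\bI_d$. The global round has linear part $\bZ(\bI-\bD)$, whose spectral radius is
\begin{equation}\label{eq:rho}
\rho=\|\bZ^{1/2}(\bI-\bD)^{1/2}\|_{\rm op}^2 .
\end{equation}
We call $\gamma_\cA=1-\rho$ the \emph{gap} and $t_\cA/\gamma_\cA$ the \emph{relaxation time}. The latter differs by at most one round from $t_\cA/\ln(1/\rho)$, the asymptotic time in which the distance to the fixed point falls by a factor $e$. If $\sum_k\bA_k$ is singular, we work on its range. Formulas \eqref{eq:D} and \eqref{eq:rho} make sense for real $q,\pi\ge1$, and Theorem~\ref{th:ls} holds in that generality. Put
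\[
\kappa=\max_{y>0}\,(1-e^{-y})\Big(1+\frac1y\Big)=1.298\ldots
\]
The maximum is attained at the positive root $y=1.793\ldots$ of $e^y=1+y+y^2$.

The obstacle to comparing designs is that $\psi_N$ does not preserve the order of matrices. We replace it by functions that do. Call $h(x)=x/(\alpha_0+\alpha_1x)$ \emph{admissible} if $\alpha_0>0$ and $\alpha_1\ge0$. Admissible functions are operator monotone and operator concave on $[0,\infty)$ \cite[Ch.~V]{bhatia}.

\begin{lemma}[Admissible majorants]\label{lem:mob}
For all real $q,\omega\ge1$ there are admissible $h_1,h_2$ such that, on $[0,1]$,
\[
\psi_\omega\le h_1,\qquad\psi_q\le h_2,\qquad h_2\circ h_1\le\kappa\,\psi_{q\omega}.
\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:mob}.
\end{IEEEproof}

\begin{theorem}[The exact price of cooperation]\label{th:ls}
For least squares, if $\cA'$ is more cooperative than $\cA$, then $\gamma_\cA\le\kappa\,\gamma_{\cA'}$. The constant $\kappa$ is best possible, even when $d=2$, the devices share a minimizer, $\cA$ is FedAvg, and $\cA'$ differs from it only by an intra-cluster aggregation after every step.
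\end{theorem}

\begin{IEEEproof}
Put $\omega=q'/q$ and $\bC_k=\psi_{\tau_k'}(\eta'\bA_k)$, and take $h_1,h_2$ from Lemma~\ref{lem:mob}. Since $\tau_k\le\omega\tau_k'$ and $\eta\le\eta'$, comparing functions of the single matrix $\bA_k$ gives
\[
\psi_{\tau_k}(\eta\bA_k)\preceq\psi_\omega(\bC_k)\preceq h_1(\bC_k).
\]
Using $\psi_q\le h_2$ and then the operator monotonicity of $h_2$, we get $\bD_i\preceq h_2\big(n_i^{-1}\sum_{k\in\cS_i}h_1(\bC_k)\big)$.

Let $\cS'$ be a cluster of $\cA'$, and let $\bar\bC$ be the mean of $\bC_k$ over $\cS'$. Operator concavity and monotonicity give
\[
\sum_{\cS_i\subseteq\cS'}\frac{n_i}{|\cS'|}\bD_i
\preceq h_2\Big(\frac1{|\cS'|}\sum_{k\in\cS'}h_1(\bC_k)\Big)
\preceq h_2\big(h_1(\bar\bC)\big)\preceq\kappa\,\psi_{q'}(\bar\bC).
\]
This says that $\bV'\bD\bV'\preceq\kappa\bV'\bD'\bV'$.

The radius \eqref{eq:rho} is the largest eigenvalue of $(\bI-\bD)^{1/2}\bZ(\bI-\bD)^{1/2}$, so it does not increase when $\bZ$ is replaced by $\bZ'$. Put $\mathbf S=(\bZ')^{1/2}$. The range of $\mathbf S$ lies in that of $\bV'$, and $\bI-\bZ'\succeq0$. Therefore
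\[
\gamma_\cA\le\lambda_{\min}(\bI-\bZ'+\mathbf S\bD\mathbf S)\le\kappa\,\lambda_{\min}(\bI-\bZ'+\mathbf S\bD'\mathbf S)=\kappa\,\gamma_{\cA'} .
\]
Sharpness is proved in Appendix~\ref{app:sharp}.
\end{IEEEproof}

\begin{corollary}[Tuning gains little]\label{cor:ls}
For least squares, every design $\cA$ on the same network satisfies
\[
\frac{t_{\rm bal}}{\gamma_{\rm bal}}\le\beta\kappa\,\frac{t_\cA}{\gamma_\cA}.
\]
Under exact balance the factor is $3\kappa<3.9$.
\end{corollary}

\begin{IEEEproof}
Let $s=t_\cA/\Delta\ge1$. Let $\cA'$ be the balanced design with $q$ and $\pi$ multiplied by $s$. By \eqref{eq:time} and \eqref{eq:share}, $\cA'$ is more cooperative than $\cA$. Its matrices are $\bZ^s$ and $(\bI-\bD)^s$, where $\bZ$ and $\bD$ belong to the balanced design. Cordes' inequality states that $\|\bP^s\mathbf Q^s\|_{\rm op}\ge\|\bP\mathbf Q\|_{\rm op}^s$ for $\bP,\mathbf Q\succeq0$ and $s\ge1$ \cite[Sec.~IX.2]{bhatia}. Hence $\gamma_{\cA'}\le1-(1-\gamma_{\rm bal})^s\le s\gamma_{\rm bal}$. Theorem~\ref{th:ls} gives $\gamma_\cA\le\kappa s\gamma_{\rm bal}$, which is the claim.
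\end{IEEEproof}

Corollary~\ref{cor:mono} and Theorem~\ref{th:ls} compare regular schedules. Without regularity there is no such bound.

\begin{theorem}[Irregular aggregations can stall training]\label{th:zeno}
For every $\delta>0$ there are a period $T$ and a least-squares instance, with $d=2$, two clusters and a common minimizer, such that the following holds. One round of FedAvg with $T$ local steps has spectral radius at most $1/2+\delta$. After intra-cluster aggregations are inserted at suitable times in that round, its spectral radius is at least $1-\delta$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:zeno}.
\end{IEEEproof}

\subsection{Comparison of Round Complexity}

Take $\tau_k=\tau$ under Assumption~\ref{as:loss}, and suppose $\zeta=\|\bK-\bJ\|_{\rm op}<1$. The last two terms of the energy then satisfy
\begin{equation}\label{eq:cons}
q\|\bU\|^2_{\bI-\bV}+\|\bU\|^2_{\bV-\bZ}\ge(1-\zeta^\pi)\|\bU-\bU\bJ\|^2 .
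\end{equation}

\begin{itemize}
\item \textbf{Comparison to worst-case rates.} Suppose $F(\bx)\ge\frac\mu2\dist(\bx\one^\top)^2$ with $0<\mu\le L$. Let $\bar\bu$ be the mean column of $\bU$. Smoothness and nonnegativity give $F_k(\bar\bu)\le2F_k(\bu^{(k)})+L\|\bu^{(k)}-\bar\bu\|^2$. It follows that
\[
\dist(\bU)^2\le\frac4{\mu n}\sum_kF_k(\bu^{(k)})+\frac{3L}\mu\|\bU-\bU\bJ\|^2,
\qquad
\frac1{\lambda_\cA(R)}\le\max\Big\{\frac2{\mu\eta q\tau},\frac{3L}{\mu(1-\zeta^\pi)}\Big\}.
\]
This recovers the order of the linear rate in \cite{koloskova}, now for $\eta=1/L$. Such a bound can be arbitrarily loose on a given instance. If every $F_k$ equals $\frac\mu2\|\bx\|^2$, for example, then $\lambda_\cA=\mu\eta q\tau$ on every backhaul.

\item \textbf{Comparison to Moreau-envelope rates.} With one server and $q=1$, the energy is the minimum over $\mathbf y$ of $\frac1n\sum_k[2\eta\tau F_k(\bu^{(k)})+\|\bu^{(k)}-\mathbf y\|^2]$. Minimizing this expression over $\bU$ instead gives $2\eta\tau$ times the averaged Moreau envelope used in \cite{anyszka}. Thus \eqref{eq:energy} is a two-tier version of that envelope, and Theorem~\ref{th:law} shows that it bounds the speed of ordinary stochastic local steps from both sides.
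\end{itemize}

\subsection{Discussions}

\begin{remark}[\textbf{A factor of three is unavoidable}]
Let $a_k=a$ and $\eta=L=d=1$. Fix $(\tau,q,\pi)$, and let $\sigma_1,\sigma_2,\sigma_3$ be the shares of the three terms in \eqref{eq:time}. Consider three instances as $\delta\to0$:
\begin{itemize}
\item one device with Hessian $\delta$, for which $\gamma\sim q\tau\delta$;
\item one cluster of $1/\delta$ devices, with one Hessian equal to $1$ and the rest $0$, for which $\gamma\sim q\delta$;
\item two singleton clusters with Hessians $1$ and $0$ and with $\bH_{1,2}=\delta$, for which $\gamma\sim\pi\delta$.
\end{itemize}
Tuned designs approach the relaxation times $a/\delta$, $(a+b)/\delta$ and $c/\delta$. The fixed design loses the factors $1/\sigma_1$, $b/((a+b)\sigma_2)$ and $1/\sigma_3$. Since the shares sum to one, some factor is at least $2+b/(a+b)$, which tends to $3$ as $a/b\to0$. So the constant $3\kappa$ in Corollary~\ref{cor:ls} is within $30\%$ of the best possible.
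\end{remark}

\begin{remark}[\textbf{Effect of cluster-level data distribution}]
The bound in \cite[Remark 3]{cfel} is smallest when all clusters have the same objective. With many local steps, such a grouping can be far from the fastest. Take $\eta=L=d=1$, $\bZ=\bJ$, and $m$ clusters of $m^2$ devices, with $\tau=m^2$ and $q=m$. All losses are minimized at $0$. In the first cluster every Hessian is $1/m^2$. In each other cluster one Hessian is $1$ and the rest are $0$. The cluster objectives are identical, and \eqref{eq:D} gives $\gamma\le2/m$. Now regroup so that every cluster receives $m$ devices of the first one. Since $\psi_{m^2}(1/m^2)\ge1/2$, we get $\gamma\ge\psi_m(1/(2m))\ge1-e^{-1/2}$. This example lies outside the learning-rate range of \cite{cfel}, so it does not contradict that bound.
\end{remark}

\begin{remark}[\textbf{Role of convexity}]
Take an instance from Appendix~\ref{app:sharp} with $T$ steps per round and radii $0<\rho<\rho'$. Change the Hessians so that each $\bI-\bA_k$ is multiplied by $(\rho\rho')^{-1/(2T)}$. The radii become $\sqrt{\rho/\rho'}<1$ and $\sqrt{\rho'/\rho}>1$. Thus FedAvg converges, while regular intra-cluster aggregation makes it diverge. Only the local losses have lost convexity. Indeed, Jensen's inequality shows that the new matrices satisfy $\|\frac1n\sum_k(\bI-\bA_k)\|_{\rm op}^T\le\sqrt{\rho/\rho'}<1$, so $F$ is strongly convex.
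\end{remark}

\begin{remark}[\textbf{Role of interpolation}]
Without a common minimizer, designs have different fixed points. Theorem~\ref{th:ls} compares their speeds, but their biases admit no such comparison. Take the losses $(x-1)^2/2$, $(x+1)^2/2$, $x^2/2$ and $0$. FedAvg with two local steps converges to the minimizer $0$. With clusters $\{1,3\}$ and $\{2,4\}$, $\tau=1$, $q=2$ and $\bZ=\bJ$, the fixed point is a positive multiple of $\psi_2(\eta)/2-\psi_2(\eta/2)=-\eta^2/4$. Here the extra aggregation creates a bias where there was none.
\end{remark}

\begin{remark}[\textbf{Scope of Theorem~\ref{th:opt}}]
The theorem extends to competitors that only have to handle a common initial model. Start the lower bound from $\bU\bJ$ and use \eqref{eq:cons}. The additive $\Delta$ then becomes $2\Delta/(1-\zeta^\pi)$, which is of the order of one relaxation time of the backhaul.

The theorem compares single halvings. Its upper bounds can be added over successive halvings, but we do not claim this for the lower bounds. Also, momentum, server extrapolation and drift correction are not schedules in our sense, and they may be faster.
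\end{remark}

\section{Conclusion}

For convex interpolating problems, one energy function determines the convergence time of CE-FedAvg on each instance and limits the speed of every other schedule. As a result, equal time for computation, uplink and backhaul is optimal up to a constant, whatever the data and the topology. For least squares the constant is between $3$ and $3.9$ under exact balance, and regular cooperation costs at most the sharp factor $1.298\ldots$ Two questions remain open: the best constant for general convex losses, and whether a similar rule holds for accelerated or drift-corrected methods.

\appendices

\section{Proof of Lemma~\ref{lem:mob}}\label{app:mob}

We construct an admissible majorant that touches $\psi_N$ at any prescribed point, and then choose the two points of contact so that the losses do not multiply.

For real $N\ge1$, let $g_N(x)=x/\psi_N(x)$, with $g_N(0)=1/N$ and $g_N(1)=1$. Since $\psi_N$ is concave and $\psi_N(0)=0$, the function $g_N$ is nondecreasing. It is also convex. With $z=1-x$, differentiation gives
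\[
g_N''(x)=\frac{Nz^{N-2}p(z)}{(1-z^N)^3},\qquad p(z)=(N-1)-(N+1)z+(N+1)z^N-(N-1)z^{N+1}.
\]
Here $p(1)=p'(1)=0$ and $p''(z)=(N+1)N(N-1)z^{N-2}(1-z)\ge0$, so $p\ge0$ on $(0,1]$.

The tangent $\alpha_0+\alpha_1x$ to $g_N$ at $x_0\in(0,1)$ has $\alpha_1\ge0$ and $\alpha_0=x_0^2\psi_N'(x_0)/\psi_N(x_0)^2>0$. Hence $x/(\alpha_0+\alpha_1x)$ is an admissible majorant of $\psi_N$ on $[0,1]$ that touches it at $x_0$.

If $q\omega=1$, take $h_1(x)=h_2(x)=x$. Otherwise let $N=q\omega$, and let $\chi(x)=(1+(N-1)x)/N$ be the chord of $g_N$. The ratio $\chi/g_N$ is at least $1$ and equals $1$ at both endpoints. It therefore attains its maximum $\kappa_N$ at some $x_0\in(0,1)$. The line $\chi/\kappa_N$ lies below $g_N$ and meets it at $x_0$, so it is the tangent there.

Let $h_1$ be the majorant of $\psi_\omega$ touching at $x_0$, and let $h_2$ be the majorant of $\psi_q$ touching at $\psi_\omega(x_0)$. Then $h_2\circ h_1\ge\psi_q\circ\psi_\omega=\psi_N$, with equality at $x_0$. The function $x/h_2(h_1(x))$ is affine, so it too is the tangent to $g_N$ at $x_0$. Consequently
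\[
h_2(h_1(x))=\frac{\kappa_Nx}{\chi(x)}\le\kappa_N\psi_N(x).
\]
Finally, the substitution $y=Nx/(1-x)$ gives
\[
\frac{\chi(x)}{g_N(x)}=\Big(1+\frac1y\Big)\Big(1-\Big(1+\frac yN\Big)^{-N}\Big)\le\Big(1+\frac1y\Big)(1-e^{-y}).
\]
Thus $\kappa_N\le\kappa$. \hfill$\square$

\section{Sharpness in Theorem~\ref{th:ls}}\label{app:sharp}

Take $d=2$, $\eta=L=1$ and $F_k(\bx)=\frac12\bx^\top\bA_k\bx$. Let $y$ be the maximizer that defines $\kappa$, and let $s=y/(1+y)$. For small $\varepsilon>0$, define the unit vectors
\[
\bv=(1,0),\qquad\bu=\big(\varepsilon,\sqrt{1-\varepsilon^2}\big),\qquad\bw=\big(s\varepsilon,\sqrt{1-s^2\varepsilon^2}\big),\qquad\bw_\perp=\big(\sqrt{1-s^2\varepsilon^2},-s\varepsilon\big).
\]
There are $m$ clusters of $n_0\ge2$ devices, and $\bZ=\bJ$. Let $T\ge2$. In cluster $1$, one device has Hessian $\bw\bw^\top$ and the others have Hessian $(y/T)\bu\bu^\top$. Every device outside cluster $1$ has Hessian $\bI-\bv\bv^\top$. Design $\cA$ has $(\tau,q)=(T,1)$, and design $\cA'$ has $(\tau,q)=(1,T)$.

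For either design, $\bD_i=\bI-\bv\bv^\top$ when $i\ge2$. First-order perturbation of the simple eigenvalue $0$ gives
\[
m\gamma=m\,\lambda_{\min}\Big(\big(1-\tfrac1m\big)(\bI-\bv\bv^\top)+\tfrac1m\bD_1\Big)\longrightarrow\bv^\top\bD_1\bv\qquad(m\to\infty).
\]
We evaluate this limit as $T\to\infty$ and then $n_0\to\infty$.

For $\cA$, we have $\bD_1=(1-1/n_0)\psi_T(y/T)\bu\bu^\top+\bw\bw^\top/n_0$. Hence $\bv^\top\bD_1\bv\to(1-e^{-y})\varepsilon^2$.

For $\cA'$, we have $\bD_1'=\psi_T(\bC)$, where $\bC=\bw\bw^\top/n_0+(1-1/n_0)(y/T)\bu\bu^\top$. As $T\to\infty$, the eigenvectors of $\bC$ tend to $\bw$ and $\bw_\perp$. The corresponding eigenvalues are $1/n_0+O(1/T)$ and $(1-1/n_0)y\langle\bu,\bw_\perp\rangle^2/T+O(1/T^2)$. In the two limits, therefore,
\[
\bD_1'\longrightarrow\bw\bw^\top+\big(1-e^{-y\langle\bu,\bw_\perp\rangle^2}\big)\bw_\perp\bw_\perp^\top .
\]
Since $\langle\bu,\bw_\perp\rangle=(1-s)\varepsilon+O(\varepsilon^3)$, the limit of $\bv^\top\bD_1'\bv$ is
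\[
\big(s^2+y(1-s)^2\big)\varepsilon^2+O(\varepsilon^4)=\frac y{1+y}\,\varepsilon^2+O(\varepsilon^4).
\]
Choose $\varepsilon$ small, and then $n_0$, $T$ and $m$ large in that order. The ratio $\gamma_\cA/\gamma_{\cA'}$ is then arbitrarily close to $(1-e^{-y})(1+1/y)=\kappa$. \hfill$\square$

\section{Proof of Theorem~\ref{th:zeno}}\label{app:zeno}

The length of an edge round will select which class of devices controls the edge model. By changing this length, we rotate the model to a direction in which most of its cluster has zero loss, and later rotate it back.

Take $\eta=L=1$, integers $H\ge1$ and $M\ge2$, and the angle $\phi=45^\circ/H$. For $0\le j\le H$, let $\bP_j$ be the orthogonal projection onto the line at angle $j\phi$ in the first cluster, and at angle $-j\phi$ in the second. Each cluster contains $M^j$ devices of class $j$, with Hessian $M^{-2j}(\bI-\bP_j)$ and minimizer $0$. Class $j$ makes up the fraction $w_j=M^j/\sum_{l=0}^HM^l$ of its cluster.

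An edge round of length $M^{2j}$ multiplies the edge model by
\[
\bY_j=\bI-\sum_{l=0}^Hc_{jl}(\bI-\bP_l),\qquad c_{jl}=w_l\,\psi_{M^{2j}}(M^{-2l}).
\]
We have $w_j/2\le c_{jj}\le1$. If $l<j$, then $c_{jl}\le w_l=w_jM^{l-j}$. If $l>j$, then $c_{jl}\le w_lM^{2j-2l}=w_jM^{j-l}$. Therefore
\[
\big\|\bY_j-\big(\bI-c_{jj}(\bI-\bP_j)\big)\big\|_{\rm op}\le\frac{2w_j}{M-1}.
\]
Let \emph{phase $j$} consist of $q_j=\lceil\sqrt M/w_j\rceil$ such edge rounds. The two matrices compared above are contractions, so their $q_j$-th powers differ by at most $q_j$ times their distance. This gives
\[
\|\bY_j^{q_j}-\bP_j\|_{\rm op}\le\frac{2(\sqrt M+1)}{M-1}+e^{-\sqrt M/2}\longrightarrow0\qquad(M\to\infty).
\]

The irregular round runs the phases $0,1,\dots,H,\dots,1,0$ and then averages the two clusters. Let $T$ be its total number of local steps. As $M\to\infty$, the matrix of each cluster tends to
\[
\bP_0\bP_1\cdots\bP_H\cdots\bP_1\bP_0=(\cos\phi)^{2H}\bP_0 .
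\]
The projection $\bP_0$ is the same in both clusters. So the spectral radius of the round tends to $(\cos\phi)^{2H}$, which exceeds $1-\delta$ when $H$ is large.

Now remove the intra-cluster aggregations, leaving FedAvg with the same $T$. The mean matrix of a cluster is $\sum_lw_l\big(\bI-M^{-2l}(\bI-\bP_l)\big)^T$. Since $w_H\to1$ and $T\ge\sqrt M\,M^{2H}$, it tends to $\bP_H$. The two projections $\bP_H$ are onto the orthogonal lines at $\pm45^\circ$. Hence the matrix of the FedAvg round tends to $\bI/2$. Taking $H$ and then $M$ large proves the theorem. \hfill$\square$

\end{document}
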